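\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ecl}{ecl}
\DeclareMathOperator{\spark}{spark}

\begin{document}

\title{Three Phase Centers per Scatterer: The Exact Layover Capacity of Gridless SAR Tomography With Irregular Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic aperture radar tomography (TomoSAR) on an unmanned aerial vehicle (UAV) must separate overlaid scatterers with a few irregularly placed phase centers. If elevations are confined to a finite grid, $2K$ generic phase centers determine every scene of $K$ scatterers. This paper finds the corresponding number without a grid. For almost every array of $M$ phase centers, the smallest linearly dependent set of steering vectors has exactly $\lceil 2(M+1)/3\rceil$ elements. Hence every coherent scene of $K$ scatterers is identifiable if and only if $M\ge 3K$. The threshold is $\lfloor 3(2K-r+1)/2\rfloor$ for snapshots of rank $r$, and $(n+2)K$ for coherent scenes in $n$ dimensions. At $M\ge3K$, recovery on any bounded elevation interval is stable with no separation condition. For $M\le(3-\varepsilon)K$, a random array already fails on an interval of polynomially many resolution cells. We also determine, within a factor $4/3$, what pulse repetition frequency (PRF) redundancy can contribute. The $L$ snapshots extracted from a steady flight leave the capacity at $\lfloor M/3\rfloor$, whereas generic $L$-periodic heave and roll of a rigid array make it at least $\lfloor(ML+1)/4\rfloor$ and at most $\lfloor ML/3\rfloor$. The proofs combine Ax's transcendence theorem with the geometry of Newton polytopes.
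\end{abstract}

\begin{IEEEkeywords}
Synthetic aperture radar tomography (TomoSAR), gridless compressed sensing, identifiability, spark, multiple measurement vectors (MMV), Ax--Schanuel theorem
\end{IEEEkeywords}

\section{Introduction}
Synthetic aperture radar tomography (TomoSAR) separates the scatterers that fall into one azimuth-range pixel by sampling their spatial spectrum at several baselines. A small unmanned aerial vehicle (UAV) carries few phase centers, and the airframe dictates where they go. Gao \emph{et al.}~\cite{Gao} recently proposed a framework for this setting and demonstrated it with four phase centers. It treats elevation as a continuous variable, and it turns the excess pulse repetition frequency (PRF) of a slow platform into $L$ snapshots. Two questions underlie any such method. How many scatterers can an irregular array always tell apart when there is no grid? How much do the extracted snapshots add to this number, which we call the \emph{layover capacity}?

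Identifiability is governed by the spark, the least number of linearly dependent steering vectors~\cite{Wax,Davies,YangXie}. The spark has its largest possible value, $M+1$, for a uniform array of $M$ elements within its unambiguous interval. Random sampling also gives $M+1$ when the unknown locations lie on a fixed finite grid~\cite{Mishra}. In both cases $2K$ elements determine $K$ coherent scatterers. For nonuniform arrays and continuous locations, much less is known. Manikas and Proukakis~\cite{Manikas} found families of ambiguities, Matter \emph{et al.}~\cite{Matter} enumerated more by integer programming, and rank conditions for sparse arrays were derived in~\cite{Chen,Pesavento}. The recent work~\cite{Pesavento} lists the general determination of the spark as open.

Dimension counting provides sufficient conditions. The theorem of Sontag~\cite{Sontag} and the finite witness theorem of Amir \emph{et al.}~\cite{Amir} guarantee identifiability from $2D+1$ generic experiments for a model with $D$ real parameters. Here this gives $M\ge6K+1$. Such arguments extract one real equation from each experiment, while a complex sample supplies two. The two cannot simply be assumed independent. After symmetries are removed, the difference of two scenes has $6K-3$ real parameters, so that assumption predicts that $M=3K-1$ suffices. We show that this prediction is false.

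This paper determines the spark of almost every array. The main step is to show that the two real equations of a sample can fail to be independent only in a few ways, each of which costs the scene enough parameters. The contributions are as follows.
\begin{enumerate}[1)]
\item We prove that the generic gridless spark is $\lceil2(M+1)/3\rceil$, and deduce the exact number of phase centers needed for every snapshot rank. For coherent scenes it is $3K$.
\item In $n$ dimensions we prove the exact threshold $(n+2)K$, which is one complex sample per real unknown.
\item We show that $3K$ is also the threshold for stable recovery, and that the obstruction appears on elevation intervals of polynomial length and for finely thinned uniform arrays.
\item We show that PRF redundancy adds no capacity in steady flight, and multiplies it by a factor of order $L$ under periodic motion.
\end{enumerate}

The transcendence input is Ax's theorem~\cite{Ax} in the form given by Kirby~\cite{Kirby}. Its use for generic exponents, with linear dimensions measured over the field they generate, follows Bays, Kirby and Wilkie~\cite{BKW}. To our knowledge it has not previously been applied to array identifiability.

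Section~\ref{sec:pre} gives the model and this input. Section~\ref{sec:main} presents the capacity theorems, Section~\ref{sec:uav} applies them to UAV-borne arrays, and Section~\ref{sec:con} concludes. The longer derivations are in the appendices.

\subsubsection*{Notations}
We write $j=\sqrt{-1}$. The symbol $\td(X/F)$ is the transcendence degree over a field $F$ of the field generated by $F$ and $X$. For $\Q$-subspaces of $\C$, $\dim_\Q(W/W')$ means the dimension of $(W+W')/W'$. The span of a set $V$ over $F$ is $FV$. ``Almost every'' refers to Lebesgue measure.

\section{Preliminaries}\label{sec:pre}

\subsection{TomoSAR Imaging}
Absorb the factor $4\pi/(\lambda r_0)$, where $\lambda$ is the wavelength and $r_0$ the range, into the baselines $\bb=(b_1,\dots,b_M)$. The steering vector at elevation $s\in\R$ is then $\mathbf a(s)=(e^{jb_ms})_{m=1}^M$, and the $L$ snapshots of one pixel are
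\begin{equation}\label{eq:model}
\mathbf G=[\mathbf a(s_1),\dots,\mathbf a(s_K)]\,\bm\Gamma+\mathbf E\in\C^{M\times L}.
\end{equation}
A \emph{scene} consists of distinct elevations $s_k$ and a matrix $\bm\Gamma$ with no zero row. Its rank is the rank of $\bm\Gamma$, and it is \emph{coherent} if this rank is one. The noise $\mathbf E$ is zero unless stated otherwise.

\subsection{Gridless Identifiability}
An array \emph{identifies $K$ scatterers at rank $r$}, where $r\le\min(K,L)$, if no scene of rank $r$ with at most $K$ scatterers shares its data with a different scene with at most $K$ scatterers. The layover capacity is the largest such $K$ for $r=1$.

Let $\spark_S(\bb)$ be the least number of distinct elevations in $[-S,S]$ whose steering vectors are linearly dependent, and let $\spark(\bb)$ be the same number for the whole line. A dependence is an exponential sum that vanishes at every $b_m$. To cover merging scatterers we also consider \emph{exponential polynomials}
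\begin{equation}\label{eq:f}
f(t)=\sum_{i=1}^Jp_i(t)e^{js_it},
\end{equation}
with $J\ge1$ distinct real $s_i$ and nonzero complex polynomials $p_i$. The \emph{order} of $f$ is $\sum_i(\deg p_i+1)$.

\subsection{Generic Tuples}
For $A\subset\C$, the exponential algebraic closure $\ecl(A)$ consists of the coordinates of nonsingular solutions of square systems of exponential-polynomial equations with parameters from $A$. Kirby~\cite{Kirby} proved that $\ecl$ is a pregeometry, so it has notions of independence and dimension. Its closed sets are algebraically closed fields that are closed under $\exp$. Put $\cC=\ecl(\emptyset)$. This field is stable under complex conjugation, because conjugation commutes with $\exp$.

Call $\mathbf u\in\R^p$ \emph{generic} if its coordinates are $\ecl$-independent. They are then algebraically independent over $\cC$. Nonsingular solutions are isolated, so the closure of a finite set is countable. By Fubini's theorem, almost every $\mathbf u$ is generic.

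Theorem~1.2 of~\cite{Kirby}, which rests on~\cite{Ax}, states that every finite tuple $\mathbf x$ of complex numbers satisfies
\begin{equation}\label{eq:kirby}
\td(\mathbf x,e^{\mathbf x}/\cC)-\dim_\Q(\Q\mathbf x/\cC)\ge\dim_{\ecl}(\mathbf x).
\end{equation}
We use the following consequence, which is implicit in~\cite[Sec.~4]{BKW}.

\begin{lemma}\label{lem:ax}
If $\mathbf u$ is generic and $W\subset\C$ is a finite-dimensional $\Q$-subspace, then
\[
\td\big(W\cup e^W/\cC(\mathbf u)\big)\ge\dim_\Q(W/\cC).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:kirby} to $\mathbf u$ together with a basis of $W$. The right side is at least $p$, and $\td(\mathbf u/\cC)=p$. Adjoining $e^{\mathbf u}$ to $\cC(e^W)$ adds at most $\dim_\Q(\Q\mathbf u/(W+\cC))$ to the transcendence degree. Cancelling these terms gives the claim.
\end{proof}

\section{Main Results: The Layover Capacity}\label{sec:main}

\subsection{The Gridless Spark}
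\begin{theorem}\label{thm:spark}
Let $M\ge1$.
\begin{enumerate}[(a)]
\item If $\bb\in\R^M$ is generic and an exponential polynomial of order $\kappa$ vanishes at every $b_m$, then $M\le\lfloor3\kappa/2\rfloor-1$.
\item If the differences $b_m-b_1$, $m\ge2$, are linearly independent over $\Q$ and $M\le\lfloor3\kappa/2\rfloor-1$, then some exponential sum with exactly $\kappa$ terms vanishes at every $b_m$. Its elevations can be taken arbitrarily far apart.
\end{enumerate}
Consequently, for almost every array,
\begin{equation}\label{eq:spark}
\spark(\bb)=\kappa^*:=\left\lceil\frac{2(M+1)}{3}\right\rceil .
\end{equation}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:exist}. The extremal sums are real-valued, of the form $\sum_k\alpha_k\cos(s_kt+\varphi_k)$ plus a constant when $\kappa$ is odd. Each cosine uses two elevations and has three parameters, and each baseline imposes only one real equation. The content of part (a) is that no other mechanism does better, whatever arithmetic relations hold among the elevations and the baselines.

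\subsection{Multiple Measurement Vectors}
\begin{theorem}\label{thm:mmv}
A generic array identifies $K$ scatterers at rank $r$ if and only if
\begin{equation}\label{eq:mmv}
M\ge\left\lfloor\tfrac32(2K-r+1)\right\rfloor .
\end{equation}
In particular, its layover capacity is $\lfloor M/3\rfloor$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:spark}, \eqref{eq:mmv} is equivalent to $2K-r+1<\spark(\bb)$. The rest is the standard argument~\cite{Wax,Davies}, which we include for completeness.

Assume this inequality, and let $\bm\Gamma$ of rank $r$ and $\bm\Gamma'$ give the same data. Choose vectors $\mathbf c_1,\dots,\mathbf c_r$ dual to $r$ independent rows of $\bm\Gamma$. Each $\bm\Gamma\mathbf c_i$ has at most $K-r+1$ nonzero entries. The single-snapshot scenes $\bm\Gamma\mathbf c_i$ and $\bm\Gamma'\mathbf c_i$ thus involve at most $2K-r+1$ elevations in total, so they coincide. The vectors $\bm\Gamma\mathbf c_i$ span the column space of $\bm\Gamma$. Hence every elevation of the first scene occurs in the second. Since $K<\spark(\bb)$, the scenes are equal.

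Conversely, let $\mathbf h\ne0$ be a dependence on $2K-r+1$ elevations. Split them into sets $I_0,I_1,I_2$ of sizes $r-1$, $K-r+1$, $K-r+1$, with $\mathbf h$ nonzero on $I_1$. Let the first snapshot be $\mathbf h|_{I_0\cup I_1}$ in one scene and $-\mathbf h|_{I_2}$ in the other. Let the next $r-1$ snapshots of both be the unit vectors on $I_0$, and the rest zero. The scenes differ, the first has rank $r$, and the data agree.
\end{proof}

Table~\ref{tab} compares the thresholds. An irregular array needs about $50\%$ more elements than a uniform one. In return, its guarantee holds on the whole elevation axis.

\begin{table}[t]
\centering
\caption{Phase centers needed to identify $K$ scatterers.}\label{tab}
\begin{tabular}{lcc}
\toprule
Setting & Rank $1$ & Rank $K$\\
\midrule
Uniform array, unambiguous interval & $2K$ & $K+1$\\
Generic array, fixed finite grid & $2K$ & $K+1$\\
Generic array, gridless & $3K$ & $\lfloor3(K+1)/2\rfloor$\\
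\bottomrule
\end{tabular}
\end{table}

\subsection{Higher Dimensions}
Differential tomography estimates velocity along with elevation, and planar arrays estimate two angles. In these cases $b_m,s_k\in\R^n$, and $b_ms_k$ becomes the inner product $\langle b_m,s_k\rangle$.

\begin{theorem}\label{thm:nd}
Let $n\ge1$. For almost every $\bb\in(\R^n)^M$, the samples $\sum_k\gamma_ke^{j\langle b_m,s_k\rangle}$, $1\le m\le M$, determine every scene with at most $K$ scatterers in $\R^n$ if and only if $M\ge(n+2)K$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:exist}. The general results of~\cite{Sontag,Amir} require $2(n+2)K+1$ samples.

\subsection{Robustness and Super-resolution}
Suppose that the $L$ snapshots have the same noiseless part and independent complex Gaussian noise of variance $\sigma^2$. As in~\cite{Gao}, the probability of detection $P_D$ is the probability that all $K$ elevations are found within a tolerance $T$.

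\begin{theorem}\label{thm:noise}
Let $\bb$ be generic, and let $I$ be a compact interval containing the baselines.
\begin{enumerate}[(a)]
\item If $M\ge3K$, then for every $S$ there is a constant $B$ such that
\begin{equation}\label{eq:stab}
\sup_{t\in I}|f(t)|^2\le B\sum_{m=1}^M|f(b_m)|^2
\end{equation}
for all sums $f$ of at most $2K$ terms with elevations in $[-S,S]$. Least squares therefore recovers the signal on all of $I$ with mean squared error $O(\sigma^2/L)$, uniformly over scenes with at most $K$ scatterers in $[-S,S]$, however close they are. For each such scene with $K$ scatterers and each $T>0$, $P_D\to1$ as $\sigma^2/L\to0$.
\item If $M<3K$, then for every $T$ there are two scenes of $K$ scatterers such that, for every estimator, $\sigma$ and $L$, one of them has $P_D\le1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Parametrize the solutions of $\prod_{k=1}^{2K}(d/dt-js_k)f=0$ by $\mathbf s\in[-S,S]^{2K}$ and by their initial data. Those with initial data of unit norm form a compact family of exponential polynomials of order at most $2K$. By Theorem~\ref{thm:spark}(a), none vanishes at all baselines. This proves \eqref{eq:stab}.

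Average the snapshots, and let $\bar{\mathbf e}$ be the averaged noise. Choose a $K$-term fit $\hat g$, with elevations in $[-S,S]$, whose residual is within $\sigma/\sqrt L$ of the infimum. If $g$ is the true signal, the samples of $\hat g-g$ have norm at most $2\|\bar{\mathbf e}\|_2+\sigma/\sqrt L$. Now \eqref{eq:stab} gives the error bound. If fits converge to $g$ on $I$, every limit of their differential operators of order $K$ annihilates $g$. Their elevations therefore converge to those of $g$, and $P_D\to1$.

(b) Apply Theorem~\ref{thm:spark}(b) with $\kappa=2K$ and elevations more than $2T$ apart. Split the sum into two scenes with identical data. Their detection events are disjoint.
\end{proof}

\subsection{Finite Scenes and Thinned Uniform Arrays}
Theorem~\ref{thm:spark}(b) does not say how far apart the ambiguous elevations must be. It also excludes arrays on a lattice, such as the randomly thinned uniform arrays simulated in~\cite{Gao}. The next result addresses both points. The aperture is normalized to $[0,1]$, so $[-S,S]$ contains about $S/\pi$ Rayleigh cells.

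\begin{theorem}\label{thm:window}
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$ there is $A=O(\varepsilon^{-2})$ such that, if the $b_m$ are independent and uniform on $[0,1]$, then
\[
\tfrac23M<\spark_{M^A}(\bb)\le\left(\tfrac23+\varepsilon\right)M
\]
with probability tending to one as $M\to\infty$.
\item Fix $M$, and let $\bb$ be a uniformly random $M$-element subset of $\{1/N,2/N,\dots,1\}$. For each $S$, $\Pr(\spark_S(\bb)\ge\kappa^*)\to1$ as $N\to\infty$. Moreover,
\[
\lim_{S\to\infty}\liminf_{N\to\infty}\Pr\big(\spark_S(\bb)=\kappa^*\big)=1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:window}.

\section{Application to UAV-borne Tomography}\label{sec:uav}
Following~\cite{Gao}, keep every $L$-th pulse to form $L$ records, each still sampled above the Doppler bandwidth.

\subsection{Steady Flight}
Suppose the flight is straight, the scene is stationary, and registration is exact. All $L$ records then determine the same band-limited azimuth signal, so the noiseless columns of $\mathbf G$ coincide. Their average is a sufficient statistic, and the scene has rank one. By Theorem~\ref{thm:mmv}, the capacity is $\lfloor M/3\rfloor$ for every $L$. For example, a generic array needs six phase centers to separate every pair of scatterers from such data. Four would suffice for snapshots of rank two.

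\subsection{Periodic Heave and Roll}
Now let the platform pass through $L$ known poses, repeated every $L$ pulses. Each record again corresponds to a straight flight, but has its own baselines. For a rigid linear array with element positions $\beta_1=0,\beta_2,\dots,\beta_M$, they are
\begin{equation}\label{eq:motion}
b_{m,l}=z_l+w_l\beta_m ,\qquad z_1=0 .
\end{equation}
Here $z_l$ is the displacement along elevation and $w_l$ is the projection factor set by the roll angle. The data are the $ML$ values $\sum_k\gamma_ke^{jb_{m,l}s_k}$. These baselines depend on only $M+2L-2$ parameters, so Theorem~\ref{thm:spark}(a) does not apply in general.

\begin{theorem}\label{thm:motion}
For almost every choice of the parameters in \eqref{eq:motion}, the layover capacity $K_{\max}$ satisfies
\[
\left\lfloor\frac{ML+1}{4}\right\rfloor\le K_{\max}\le\left\lfloor\frac{ML}{3}\right\rfloor .
\]
The upper bound is attained if $M\le2$. It is also attained for every $M$ if the phase centers are displaced independently and generically in each pose.
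\end{theorem}

The proof is in Appendix~\ref{app:motion}. For $M=4$ and $L=8$, the values used in the flight experiment of~\cite{Gao}, the capacity of a generic array rises from one scatterer to between eight and ten. The motion may be arbitrarily small, although the conditioning deteriorates as it shrinks.

\section{Conclusion}\label{sec:con}
Without a grid, a generic array needs exactly three phase centers per coherent scatterer, and exactly $n+2$ in $n$ dimensions. Snapshots extracted from PRF redundancy improve the signal-to-noise ratio in steady flight, and add capacity when the baselines change from one record to the next. These limits apply to all algorithms. We have not given an efficient algorithm that attains them, nor an explicit bound on the constant in \eqref{eq:stab}. For rigid arrays with $M\ge3$, the gap between $1/4$ and $1/3$ in Theorem~\ref{thm:motion} remains open.

\appendices
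\section{Bounding the Number of Generic Zeros}\label{app:upper}

\subsection{The Deficit of a Baseline}
Let $\mathbf u$ be generic and $F=\cC(\mathbf u)$. Let $b_1=0,b_2,\dots,b_M\in\R^n$ have coordinates in $F$. Suppose that
\[
f(t)=\sum_{i=1}^Jp_i(t)e^{j\langle s_i,t\rangle}
\]
has order at most $\kappa$ and vanishes at all $b_m$. For $n\ge2$ the $p_i$ are constants. Assume that $J\ge2$ and that no $b_m$ is a common zero of the $p_i$. After multiplying $f$ by an exponential and a scalar, $s_1=0$ and one entry of the coefficient vector $\bm\gamma$ of the $p_i$ equals $1$.

Say that $f$ \emph{splits into $q$ parts} at $b_m$ if its $J$ terms can be partitioned into $q$ groups, each summing to zero at $b_m$. Suppose that $f$ splits into $q\ge1$ parts at $b_1=0$. This imposes $q$ independent rational linear conditions on $\bm\gamma$, so
\begin{equation}\label{eq:gamma}
\td(\bm\gamma/\cC)\le\kappa-q-1 .
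\end{equation}

Let $V$ be the $\Q$-span of the $s_i$, and $d=\dim_\Q V\le\kappa-1$. Define
\[
W_m=\sum_{i\le m}\langle b_i,V\rangle,\quad
V_m=\{v\in V:\langle b_m,v\rangle\in W_{m-1}+\cC\}.
\]
Then $\dim_\Q(W_M/\cC)=\sum_{m\ge2}\dim_\Q(V/V_m)$.

We build a tower of fields in two versions, indexed by $\iota\in\{1,2\}$. Let $E_1$ be the algebraic closure of the field generated by $F$, the coordinates $\mathbf s$ of the $s_i$, the vector $\bm\gamma$ and, if $\iota=2$, its conjugate. Let $E_m$ be the algebraic closure of $E_{m-1}(e^{j\langle b_m,V\rangle})$. For $\iota=2$, every $E_m$ is stable under conjugation. Since $e^{j\langle b_m,V_m\rangle}\subset E_{m-1}$, the \emph{deficit}
\[
e_m=\dim_\Q(V/V_m)-\td(E_m/E_{m-1})
\]
is nonnegative. Lemma~\ref{lem:ax}, applied to $jW_M$, gives $\td(E_M/F)\ge\sum_m\dim_\Q(V/V_m)$. With \eqref{eq:gamma}, this yields
\begin{equation}\label{eq:budget}
\sum_{m=2}^Me_m\le\td(E_1/F)\le\td(\mathbf s/F)+\iota(\kappa-q-1).
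\end{equation}

\begin{lemma}\label{lem:row}
Let $m\ge2$.
\begin{enumerate}[(i)]
\item If $e_m=0$, the terms of $f$ in each class of the $s_i$ modulo $V_m$ sum to zero at $b_m$.
\item If $V_m=0$, then $e_m\ge1$.
\item If $V_m=0$, $\iota=2$ and $d>\kappa/2$, then $e_m\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The images of the $s_i$ generate a lattice in $V/V_m$. Lift a basis of it to $v_1,\dots,v_h\in V$, and put $x_\nu=e^{j\langle b_m,v_\nu\rangle}$. Then $f(b_m)=P(\mathbf x)$ for a Laurent polynomial $P$ over $E_{m-1}$. It has one coefficient for each class, and that coefficient is a nonzero multiple of the class sum at $b_m$. The ideal of all Laurent polynomials over $E_{m-1}$ that vanish at $\mathbf x$ is prime of height $e_m$, and it contains $P$.

If $e_m=0$, then $P=0$, which is (i). If $V_m=0$, the classes are single terms and $P\ne0$, which gives (ii).

For (iii), suppose $e_m=1$. The ideal is then generated by an irreducible factor $Q$ of $P$, which is not a monomial. Since $|x_\nu|=1$, the irreducible polynomial $\bar Q(X_1^{-1},\dots,X_h^{-1})$ also vanishes at $\mathbf x$. Its coefficients lie in $E_{m-1}$, so it equals $Q$ times a monomial. Thus the Newton polytope $Z$ of $Q$ is centrally symmetric, of some dimension $a\ge1$, and has at least $2a$ vertices.

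Newton polytopes add under multiplication, so $Z$ is a Minkowski summand of the Newton polytope of $P$. Let the latter have dimension $a'$, and project it along the directions of $Z$. The image has at least $a'-a+1$ vertices. The face above each of them has $Z$ as a summand, and so has at least $2a$ vertices. Hence $P$ has at least $2a(a'-a+1)\ge2a'$ terms.

Finally, let $z$ be the number of indices with $p_i(b_m)=0$. Each has $\deg p_i\ge1$. Therefore $\kappa\ge2a'+2z\ge2d$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spark}(a)}
We use induction on $\kappa$. If $\kappa=1$, then $f$ has no zeros. If some $b_m$ is a common zero of the $p_i$, divide $f$ by $t-b_m$. This lowers the order by $J\ge1$ and removes one baseline, and the claim follows by induction. Otherwise $J\ge2$.

Let $q$ be the largest number of parts into which $f$ splits at any baseline. Label a baseline attaining it $b_1$, and translate so that $b_1=0$. The tuple $\mathbf u=(b_2,\dots,b_M)$ is still generic. Put $F_m=\cC(b_2,\dots,b_m)$, with $F_1=\cC$, and
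\[
R_m=\dim_{F_m}(F_mV+F_m),\qquad\delta_m=R_{m-1}-R_m\ge0 .
\]
We have $R_1\le d+1$ and $\td(\mathbf s/F)\le R_M-1$. Thus \eqref{eq:budget} gives
\begin{equation}\label{eq:cost}
\sum_{m=2}^M(e_m+\delta_m)\le d+\iota(\kappa-q-1).
\end{equation}

We claim that
\begin{equation}\label{eq:drop}
\delta_m\ge\dim_{F_{m-1}}(F_{m-1}V_m).
\end{equation}
Let $U=F_{m-1}V+F_{m-1}$ and $U'=F_{m-1}V_m$, so that $b_mU'\subset U$. With tensor products over $F_{m-1}$, consider the $F_m$-linear map
\[
F_m\otimes U'\to F_m\otimes U,\qquad1\otimes v\mapsto b_m\otimes v-1\otimes b_mv .
\]
It is injective: $b_m$ is transcendental over $F_{m-1}$, so one can clear denominators and compare leading coefficients in $b_m$. Its image lies in the kernel of the multiplication map from $F_m\otimes U$ onto $F_mV+F_m$. That kernel has dimension $\delta_m$, which proves \eqref{eq:drop}. With Lemma~\ref{lem:row}(ii), it follows that $e_m+\delta_m\ge1$ for all $m\ge2$.

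\emph{Case $d\le\kappa/2$.} Take $\iota=1$ in \eqref{eq:cost}. Then $M-1\le\lfloor\kappa/2\rfloor+\kappa-2$, as required.

\emph{Case $d>\kappa/2$.} Take $\iota=2$. By Lemma~\ref{lem:row}(iii) and \eqref{eq:drop}, we have $e_m+\delta_m\ge2$ unless $V_m\ne0$, $e_m=0$ and $\delta_m=1$. Call such an index exceptional.

At an exceptional index there are at most $q$ classes modulo $V_m$, by Lemma~\ref{lem:row}(i) and the choice of $q$. Hence $\dim_\Q(V/V_m)\le q-1$. Also, $F_{m-1}V_m$ is a line by \eqref{eq:drop}. Therefore $R_{m-1}\le q+1$. The sequence $R_m$ is nonincreasing and positive, and it drops at each exceptional index. So there are at most $q$ such indices. Now \eqref{eq:cost} gives
\[
2(M-1)-q\le d+2(\kappa-q-1).
\]
Hence $2M\le2\kappa+d-q\le3\kappa-2$. \hfill$\square$

\subsection{Sufficiency in Theorem~\ref{thm:nd}}
The case $n=1$ is covered above, so let $n\ge2$ and $\kappa=2K$. We show that a nonzero sum of at most $\kappa$ terms that vanishes at generic baselines has $M\le\kappa-1+nK$. Choose $q$ and $b_1=0$ as before. Let $F_m$ be generated over $\cC$ by the coordinates of $b_2,\dots,b_m$, and now put $R_m=\td(\mathbf s/F_m)$. Additivity of transcendence degree gives
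\[
\delta_m:=R_{m-1}-R_m=n-\td\big(b_m/F_{m-1}(\mathbf s)\big).
\]
Each $v\in V_m$ gives a linear equation for $b_m$ over $F_{m-1}(\mathbf s)$. Hence $\delta_m\ge\dim_\R(\R V_m)$, and again $e_m+\delta_m\ge1$. By \eqref{eq:budget},
\begin{equation}\label{eq:costn}
\sum_{m=2}^M(e_m+\delta_m)\le R_1+\iota(\kappa-q-1),\qquad R_1\le nd .
\end{equation}

If $d\le K$, take $\iota=1$ to get $M-1\le nK+\kappa-2$.

If $d>K$, take $\iota=2$. When every $e_m+\delta_m\ge2$, we get $2(M-1)\le n(\kappa-1)+2(\kappa-2)$, which suffices. Otherwise, some $m$ has $e_m=0$ and $\R V_m$ a line. By Lemma~\ref{lem:row}(i), the $s_i$ then lie in $q'\le q$ classes along parallel lines. Each class has at least two elements, so $q'\le K$. Counting class representatives, the common direction, and the offsets along it gives
\[
R_1\le n(q'-1)+(n-1)+(\kappa-q').
\]
Now use \eqref{eq:costn} with $\iota=1$:
\[
M-1\le2\kappa-2+(n-2)q'\le\kappa-2+nK .
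\]
This is the required bound. \hfill$\square$

\section{Construction of Ambiguities}\label{app:exist}
Theorem~\ref{thm:spark}(b) and the necessity in Theorem~\ref{thm:nd} are the cases $n=1$ and $\kappa=2K$ of the following lemma.

\begin{lemma}\label{lem:exist}
Let $\kappa\ge2$, $J=\lfloor\kappa/2\rfloor$ and $M\le\kappa-1+nJ$. Suppose that $b_1,\dots,b_M\in\R^n$ are in affine general position and that the $b_m-b_1$, $m\ge2$, are linearly independent over $\Q$. Then a sum with exactly $\kappa$ terms, with locations as far apart as desired, vanishes at every $b_m$. For every array near $\bb$, a small perturbation of this sum does the same.
\end{lemma}
\begin{proof}
We seek $f(t)=\alpha_0+\sum_{k=1}^J\alpha_k\cos(\langle s_k,t\rangle+\varphi_k)$, where $\alpha_0$ is omitted for even $\kappa$. Start from $\alpha_k=1$ for $k\ge1$, and $\alpha_0=1/2$ if it is present. Let
\[
\Theta=\Big\{\bm\theta\in(\R/2\pi\mathbb Z)^J:\alpha_0+\sum_k\cos\theta_k=0\Big\}.
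\]
If the phases at $b_m$ equal $\bm\theta\in\Theta$, the gradient of $f(b_m)$ with respect to $(\bm\alpha,\bm\varphi,\mathbf s)$ is
\[
(\mathbf y,\,-\sin\bm\theta,\,-b_m\otimes\sin\bm\theta).
\]
Here $\mathbf y$ is $\cos\bm\theta$, preceded by $1$ if $\kappa$ is odd. Let $\mathcal R_m$ be the set of these vectors as $\bm\theta$ ranges over $\Theta$.

The vectors $\mathbf y$ span the hyperplane $\bm\alpha^\perp$, of dimension $\kappa-J-1$. The set $\Theta$ is invariant under each sign change $\theta_k\mapsto-\theta_k$, and it contains a point at which no sine vanishes. It follows that, for a nonempty index set $I$, the union of the $\mathcal R_m$, $m\in I$, has rank
\[
\kappa-1+J\min(|I|-1,n)\ge|I| .
\]
Rado's theorem~\cite{Rado} says that this rank condition allows one vector to be chosen from each $\mathcal R_m$ so that the $M$ vectors are independent. Let $(\theta^0_{mk})$ be the corresponding phases.

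Consider the equations
\[
\alpha_0+\sum_k\alpha_k\cos\big(\theta_{mk}+\Delta\varphi_k+\langle\Delta s_k,b_m\rangle\big)=0,\quad m\le M .
\]
At $(\theta^0_{mk})$ they have a solution with surjective Jacobian in $(\bm\alpha,\Delta\bm\varphi,\Delta\mathbf s)$. By the implicit function theorem, they have a nearby solution whenever $(\theta_{mk})$ is near $(\theta^0_{mk})$, and this persists under small changes of $\bb$.

By Kronecker's theorem, the vectors $(\langle s,b_m\rangle+\varphi)_m$ are dense in the $M$-torus. By recurrence, they enter each open set with arbitrarily large $s$. Choose $(s_k,\varphi_k)$ so that these vectors approximate $(\theta^0_{mk})_m$, with $0$ and the $\pm s_k$ far apart. The implicit function theorem then gives $f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

\subsection{Part (a)}
The lower bound is Theorem~\ref{thm:spark}(a). For the upper bound, fix $\varepsilon\le1/20$. We construct a dependence with at most $(2/3+7\varepsilon)M$ terms, and then rescale $\varepsilon$. The plan is to find an approximate dependence with a well-conditioned Jacobian and correct it. Set
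\[
a=2/\varepsilon+8,\quad p=\lceil(a+2)/\varepsilon\rceil,\quad S=M^{8p+2}.
\]
Constants $c,c_1>0$ depend only on $\varepsilon$, and $M$ is large.

With probability tending to one, $\bb$ has two properties. First, each interval of length $\varepsilon/8$ contains at most $\varepsilon M/2$ baselines. Second, by a union bound, $|\langle\mathbf h,\bb\rangle|\ge M^{-4p-2}$ for every nonzero integer vector with $\|\mathbf h\|_1\le4p$. Fix such a $\bb$.

Let $\bm\theta=s\bb+\varphi\mathbf1$, where $s$ and $\varphi$ are independent and uniform on $[S/2,S]$ and $[0,2\pi]$. Put $\mathbf c=\cos\bm\theta$, $\mathbf d=\sin\bm\theta$ and $\mathbf D=\operatorname{diag}(\bb)$. For $\mathbf h$ as above,
\begin{equation}\label{eq:equi}
\big|\mathbb E\,e^{j\langle\mathbf h,\bm\theta\rangle}\big|\le4M^{-4p}.
\end{equation}

\emph{Step 1: one frequency.} Let $\bm\Pi$ be an orthogonal projector of rank at least $\varepsilon M$. Let $\mathbf H$ be the Gram matrix of $\bm\Pi\mathbf c,\bm\Pi\mathbf d,\bm\Pi\mathbf D\mathbf d$. If the phases $\theta_m$ were independent and uniform, its mean $\mathbf H_0$ would have the quadratic form
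\[
(\lambda,\mu,\nu)\mapsto\tfrac12\sum_m\Pi_{mm}\big(\lambda^2+(\mu+\nu b_m)^2\big).
\]
Since $0\le\Pi_{mm}\le1$, the first property of $\bb$ gives $\mathbf H_0\succeq cM\mathbf I$.

Each entry of $\mathbf H$ is a bilinear form in $\mathbf c,\mathbf d$ whose matrix has Frobenius norm at most $\sqrt M$. For independent phases, decoupling and Khintchine's inequality bound its $2p$-th central moment by $O(M^p)$. The $2p$-th power of an entry of $\mathbf H-\mathbf H_0$ is a trigonometric polynomial of degree at most $4p$, whose coefficients have absolute sum $O(M^{4p})$. By \eqref{eq:equi}, the same moment bound holds for the actual phases. Hence $\mathbf H\succeq\mathbf I$ except with probability $c_1M^{-p}$.

\emph{Step 2: an approximate dependence.} Let $J$ be the least even integer with $J\ge M/3+\varepsilon M$, and draw $J$ independent pairs $(s_k,\varphi_k)$. Examine them in order, with $\bm\Pi$ projecting onto the orthogonal complement of the triples $\mathbf c_k,\mathbf d_k,\mathbf D\mathbf d_k$ accepted so far. Accept the next triple if $\mathbf H\succeq\mathbf I$, reject it otherwise, and stop when $\bm\Pi$ has rank below $\varepsilon M$. The probability of at least $\varepsilon M$ rejections is at most
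\[
2^J(c_1M^{-p})^{\varepsilon M}<M^{-(a+1)M}.
\]

The law of $\mathbf c_k$ is symmetric, so $\mathbf y_0=\sum_{k\le J}\mathbf c_k$ is the difference of two independent copies of a vector in $[-J/2,J/2]^M$. Cover this cube by at most $M^{(a+1)M}$ cubes of side $M^{-a}$. The two copies fall into the same small cube with probability at least $M^{-(a+1)M}$. Thus some outcome has $\|\mathbf y_0\|_\infty\le M^{-a}$ and fewer than $\varepsilon M$ rejections. Fix it. The process has stopped, since otherwise it would have accepted more than $M$ independent vectors.

\emph{Step 3: a right inverse.} The accepted vectors form a matrix $\mathbf T$ with between $(1-\varepsilon)M$ and $M$ columns. It satisfies $\det(\mathbf T^T\mathbf T)\ge1$ and $\|\mathbf T\|\le M$. So at most $\varepsilon M$ of its singular values are below $M^{-1/\varepsilon}$. Therefore $\mathbf T$ has a right inverse of norm at most $M^{1/\varepsilon}$ on a subspace $U$ of codimension at most $2\varepsilon M$.

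By \eqref{eq:equi}, $\bm\Sigma=\mathbb E\,\mathbf c\mathbf c^T\succeq\mathbf I/4$. Choose $\dim U^\perp$ further vectors $\mathbf c'_i$ of the form $\mathbf c$ whose projections to $U^\perp$ span the largest possible volume. By Cramer's rule, the projection of any $\mathbf c$ has coefficients of modulus at most one in this basis. Since $\mathbf y=\mathbb E[(\mathbf c^T\bm\Sigma^{-1}\mathbf y)\mathbf c]$, the projection of any $\mathbf y$ has coefficients of modulus at most $2\|\mathbf y\|_2$. It follows that $[\mathbf T,\mathbf c'_1,\mathbf c'_2,\dots]$ has a right inverse $\mathbf R$ on $\R^M$ with $\|\mathbf R\|\le M^{1/\varepsilon+2}$.

\emph{Step 4: correction.} In the sum defining $\mathbf y_0$, perturb the amplitudes, phases and frequencies of the accepted cosines, and add multiples of the $\mathbf c'_i$. Call the result $\Phi(\mathbf w)$. Then $\Phi(0)=\mathbf y_0$, and $\Phi'(0)$ is the matrix of Step 3 up to column signs, which we absorb into $\mathbf R$. Also, $\|\Phi'(\mathbf w)-\Phi'(0)\|\le M^2\|\mathbf w\|_2$ for $\|\mathbf w\|_2\le1$. On the ball $\|\mathbf y\|_2\le2\|\mathbf y_0\|_2$, the map $\mathbf y\mapsto\mathbf y-\Phi(\mathbf R\mathbf y)$ has Lipschitz constant at most $2M^2\|\mathbf R\|^2\|\mathbf y_0\|_2\le1/2$. It therefore has a fixed point, which gives $\Phi(\mathbf w)=0$ with $\|\mathbf w\|_2\le M^{-5}$.

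The resulting sum has at most $2(J+2\varepsilon M)\le(2/3+7\varepsilon)M$ terms, with elevations in $[-S-1,S+1]$. It remains to check that it is nonzero. If $k$ was accepted after $k'$, then $\cos(s_{k'}\bb+\varphi_k\mathbf1)$ is annihilated by the projector used at step $k$. Hence $1\le\|\bm\Pi\mathbf c_k\|_2\le\sqrt M|s_k-s_{k'}|$, and the accepted frequencies stay distinct after correction. There are at least $(1-\varepsilon)M/3$ of them, which exceeds the number of all other cosines. At least one is therefore not cancelled. \hfill$\square$

\subsection{Part (b)}
In random order, the chosen elements converge in law to the uniform distribution on $[0,1]^M$. Consider the arrays on which some exponential polynomial of order below $\kappa^*$, with elevations in $[-S,S]$, vanishes. They form a closed set, by the compactness used for Theorem~\ref{thm:noise}, and a null set, by Theorem~\ref{thm:spark}(a). Its probability therefore tends to zero.

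By Lemma~\ref{lem:exist}, the interiors of the sets $\{\bb:\spark_S(\bb)\le\kappa^*\}$ increase with $S$ to a set of full measure. The limit inferior of the probability of an open set is at least its measure. This gives the second claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:motion}}\label{app:motion}
Let $\mathbf u$ be the tuple of parameters in \eqref{eq:motion}, and assume it is generic. Order monomials lexicographically, with the $w_l$ first. Then $b_{1,1}=0$, and the other baselines have the distinct leading monomials $z_l$ and $w_l\beta_m$. In particular they are independent over $\Q$, and Theorem~\ref{thm:spark}(b) gives $K_{\max}\le\lfloor ML/3\rfloor$. If $M\le2$, or if the displacements are independent, the $ML-1$ baseline differences are generic. Theorem~\ref{thm:mmv} then gives equality. The lower bound follows from the next lemma with $\kappa\le2K$.

\begin{lemma}
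Let $b_1,\dots,b_N$ be the values at a generic $\mathbf u$ of rational polynomials with distinct leading monomials, where $0$ is allowed and counts as the smallest. If an exponential sum with $\kappa$ terms vanishes at all of them, then $N\le2\kappa-2$.
\end{lemma}
\begin{proof}
We use induction on $\kappa$, the case $\kappa=1$ being trivial. Sort the baselines by increasing leading monomial and subtract $b_1$. Use the notation of Appendix~\ref{app:upper}, with $\iota=q=1$.

Leading monomials define a valuation on $F=\cC(\mathbf u)$. Its valuation ring $\mathcal O$ has maximal ideal $\mathfrak m$ and residue field $\cC$, and $b_i/b_m\in\mathfrak m$ for $i<m$. Let $R=\dim_F(FV)$, so $1\le R\le\kappa-1$. The module $\Lambda=\mathcal OV$ is finitely generated and torsion-free over a valuation ring, hence free of rank $R$. Put $V'=V\cap\mathfrak m\Lambda$. Since $V$ spans $\Lambda/\mathfrak m\Lambda\cong\cC^R$, we have $\dim_\Q(V/V')\ge R$. The elevations thus occupy at least $R+1$ classes modulo $V'$.

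Suppose $v\in V_m\setminus V'$. Since $W_{m-1}\subset b_m\mathfrak m\Lambda$, we have $v\in c/b_m+\mathfrak m\Lambda$ for a nonzero $c\in\cC$. Hence $1/b_m\in\Lambda\setminus\mathfrak m\Lambda$. This can hold for at most one $m$. When it does, $1\in FV$, and the general bound $\td(\mathbf s/F)\le R$ improves to $R-1$.

For every other $m\ge2$ we have $V_m\subset V'$. Let $t$ be the number of these indices with $e_m=0$. In either case, \eqref{eq:budget} gives
\[
N-1-t\le R+\kappa-2 .
\]
If $t=0$, the lemma follows. Otherwise, by Lemma~\ref{lem:row}(i), each class sum modulo $V'$ vanishes at those $t$ baselines. The smallest class has some size $\kappa_0\ge2$, and $t\le2\kappa_0-2$ by induction. Also $\kappa\ge(R+1)\kappa_0\ge2\kappa_0+2(R-1)$. Therefore
\[
N\le\kappa-3+R+2\kappa_0\le2\kappa-1-R\le2\kappa-2 .\qedhere
\]
\end{proof}

\end{document}
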